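\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{rk}{Remark}
\newtheorem{cor}{Corollary}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Roy's Largest Root in Colored Noise: An Elementary Proof of the Exact Law for Non-central $F$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the exact law of Roy's largest root statistic for a non-random signal in Gaussian noise of unknown covariance. The statistic is the leading eigenvalue of a complex $F$-matrix with rank-one non-centrality. Dharmawansa, Atapattu, Evans, and Sithamparanathan expressed its cumulative distribution function (c.d.f.) as a determinant. Their proof uses James's non-central eigenvalue density, Khatri's formula for hypergeometric functions of two matrix arguments, and a multiple confluent limit. We give a short proof that needs none of these, and we correct a misprinted index in the formula. The only eigenvalue density we quote is the central one. The whole effect of the signal is found by computing a moment of a Gaussian bilinear form in two ways. The singular case then follows by symmetry. When the number of noise-only samples equals the dimension, a scaling argument gives the receiver operating characteristic (ROC) in elementary form.
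\end{abstract}

\section{Introduction}
A standard way to decide whether multichannel data contain a signal is to compare the leading eigenvalue of their sample covariance matrix with a threshold. This is Roy's largest root test, which is well suited to rank-one alternatives \cite{johnstoneRoy,prathapRoyRoot}. If the noise is colored and its covariance is unknown, the data are first whitened with an estimate formed from noise-only samples. For a non-random signal in Gaussian noise, the result is a non-central $F$-matrix with rank-one non-centrality. It is singular when there are fewer observations than channels.

The joint eigenvalue density of a non-central $F$-matrix was given by James \cite{james} as a series of zonal polynomials. Approximations to the law of the largest root appear in \cite{johnstoneRoy,prathapRoyRoot}. The exact c.d.f. in the complex rank-one case is the main theorem of Dharmawansa, Atapattu, Evans, and Sithamparanathan \cite[Theorem~1]{source}. They take James's density with distinct non-centrality eigenvalues, convert it into a ratio of determinants by a formula of Khatri \cite{khatri}, integrate, and let all but one of those eigenvalues tend to zero. Contour integral representations of the rank-one density \cite{passemier,DJ} offer a way around the limit, but they too start from James's series. More recently, Shimizu and Hashiguchi \cite{shimizu} obtained a series for the same c.d.f. from zonal polynomials and Pieri's formula. In each of these exact treatments, the dependence on the signal comes from the theory of zonal polynomials.

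In this paper we derive that dependence directly from the Gaussian data and so obtain an elementary proof of \cite[Theorem~1]{source} and its singular counterpart. The likelihood ratio of the data involves a single matrix entry. We find the moments of that entry, given the eigenvalues, by placing the orthonormalized data between two independent Gaussian vectors. A column operation then produces the determinant. We quote two standard facts, neither of which involves a signal: the eigenvalue density of the \emph{central} $F$-matrix and Andr\'eief's integration identity.

The individual devices have precedents. In the real case, Kshirsagar \cite{kshirsagar} and Khatri and Pillai \cite{khatriPillai} used a triangular factorization to confine the non-centrality to one entry. The connection between Gaussian moments and zonal polynomials is classical \cite{takemura}. The series (\ref{eq:LR}) below is the rank-one case of James's formula, identity (\ref{eq:alt}) is the one-row case of Jacobi's bialternant formula \cite[Sec.~I.3]{macdonald}, and the index shift (\ref{eq:shift}) is the one used in \cite{DJ}. Our contribution is the short route from the data to the c.d.f., along which these facts are proved in a few lines each.

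{\it Notation}: We write $(\cdot)^\dagger$ for the conjugate transpose and $\mathcal{CN}_d(\bs\mu,\bs\Sigma)$ for the complex Gaussian law on $\mathbb C^d$. The rising factorial is $(a)_k=a(a+1)\cdots(a+k-1)$, and ${}_rF_s$ is the usual \emph{scalar} hypergeometric series. If $\bs g\sim\mathcal{CN}_d(\bs 0,\bs I_d)$, then $\|\bs g\|^2$ is gamma distributed with shape $d$, so that
\begin{align}
\label{eq:gamma}
\E\|\bs g\|^{2k}=(d)_k,\qquad k=0,1,\ldots.
\end{align}
For $\bs x=(x_1,\ldots,x_m)$, we put $\Delta(\bs x)=\det[x_i^{j-1}]_{i,j=1}^m$ and
\begin{align*}
h_k(\bs x)=\sum_{k_1+\cdots+k_m=k}x_1^{k_1}\cdots x_m^{k_m},
\end{align*}
the sum being over non-negative integers. Lastly, $\det[a_{i,j}\;\;b_i]$ is the $m\times m$ determinant whose $i$th row is $(a_{i,1},\ldots,a_{i,m-1},b_i)$.

\section{Detection Problem Formulation}
As in \cite{source}, the detector receives $p\geq1$ vectors
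\begin{align*}
\bs y_i=\bs\mu+\bs n_i,\qquad i=1,\ldots,p,
\end{align*}
and $n\geq m$ noise-only vectors $\bs n_{p+1},\ldots,\bs n_{p+n}$. The $\bs n_i$ are independent $\mathcal{CN}_m(\bs 0,\bs\Sigma)$ vectors. Both the non-random signal $\bs\mu$ and the positive definite matrix $\bs\Sigma$ are unknown. To test $\mathcal H_0:\bs\mu=\bs 0$ against $\mathcal H_1:\bs\mu\neq\bs 0$, one forms
\begin{align*}
\widehat{\bs R}=\frac1p\sum_{i=1}^p\bs y_i\bs y_i^\dagger,\qquad
\widehat{\bs\Sigma}=\frac1n\sum_{i=1}^n\bs n_{p+i}\bs n_{p+i}^\dagger
\end{align*}
and rejects $\mathcal H_0$ if the largest eigenvalue of $\widehat{\bs\Sigma}^{-1}\widehat{\bs R}$ exceeds a threshold $\tau$.

Let $\bs X\in\mathbb C^{m\times p}$ and $\bs Y\in\mathbb C^{m\times n}$ have the columns $\bs\Sigma^{-1/2}\bs y_i$ and $\bs\Sigma^{-1/2}\bs n_{p+i}$, respectively, and put
\begin{align*}
\bs R=\bs X\bs X^\dagger,\qquad \bs S=\bs Y\bs Y^\dagger.
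\end{align*}
These are independent complex Wishart matrices with identity covariance and with $p$ and $n$ degrees of freedom. The matrix $\bs S$ is central. The non-centrality parameter $(\E\bs X)(\E\bs X)^\dagger$ of $\bs R$ has rank at most one and trace $\theta=p\bs\mu^\dagger\bs\Sigma^{-1}\bs\mu$. Since $\bs S^{-1}\bs R$ is similar to $(p/n)\widehat{\bs\Sigma}^{-1}\widehat{\bs R}$, the false alarm and detection probabilities are
\begin{align}
\label{eq:PFPD}
P_F=1-F_{\lambda_{\max}}(t;0),\quad P_D=1-F_{\lambda_{\max}}(t;\theta),
\end{align}
where $t=p\tau/n$ and $F_{\lambda_{\max}}(\cdot\,;\theta)$ is the c.d.f. of the largest eigenvalue of $\bs S^{-1}\bs R$.

\section{C.D.F. of the Maximum Eigenvalue}
In this section $\E\bs X$ may be any matrix of rank at most one, and $\theta$ is its squared Frobenius norm. Put $N=n+p$. Let $\lambda_1\leq\cdots\leq\lambda_m$ be the eigenvalues of $\bs S^{-1}\bs R$. The numbers $x_i=\lambda_i/(1+\lambda_i)\in[0,1)$ are the eigenvalues of $(\bs R+\bs S)^{-1}\bs R$, and for $t\geq0$,
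\begin{align}
\label{eq:cdfx}
F_{\lambda_{\max}}(t;\theta)=\Pr\{x_m\leq x\},\qquad x=\frac{t}{1+t}.
\end{align}
We first find the likelihood ratio of $\bs x=(x_1,\ldots,x_m)$, for every $p\geq 1$, and then integrate it.

\subsection{The Likelihood Ratio}
\label{sec:LR}
For unitary $\bs U_1$ and $\bs U_2$, the map $(\bs X,\bs Y)\mapsto(\bs U_1\bs X\bs U_2,\bs U_1\bs Y)$ changes neither $\bs x$ nor the law of the noise. By the singular value decomposition of $\E\bs X$, we may therefore assume that the $m\times N$ matrix $\bs Z=[\bs X\;\;\bs Y]$ has independent complex Gaussian entries of unit variance, all of mean zero except for $\E Z_{11}=\sqrt\theta$.

Let $\E_0$ denote expectation when $\theta=0$. The likelihood ratio of $\bs Z$ is $\exp(-\theta+2\sqrt\theta\,\mathrm{Re}\,Z_{11})$. Hence the density of the law of $\bs x$ with respect to its null law is
\begin{align*}
\Lambda_\theta(\bs x)=e^{-\theta}\,\E_0\big[e^{\sqrt\theta Z_{11}}e^{\sqrt\theta\,\overline{Z}_{11}}\,\big|\,\bs x\big].
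\end{align*}
For the rest of this subsection, $\bs Z$ has its null law. Multiplying its first column by $e^{\mathrm i\varphi}$ preserves that law and leaves $\bs x$ unchanged. We may thus average over $\varphi$, which keeps only the terms of equal degree from the two exponential series:
\begin{align}
\label{eq:phase}
\Lambda_\theta(\bs x)=e^{-\theta}\sum_{k=0}^\infty\frac{\theta^k}{(k!)^2}\,\E_0\big[|Z_{11}|^{2k}\,\big|\,\bs x\big].
\end{align}
The sum and the expectation commute because the terms are non-negative.

Orthonormalizing the rows of $\bs Z$ gives the unique factorization $\bs Z=\bs L\bs Q$ in which $\bs L$ is lower triangular with positive diagonal and $\bs Q\bs Q^\dagger=\bs I_m$. Let $\bs T$ consist of the first $p$ columns of $\bs Q$. Then $\bs R+\bs S=\bs L\bs L^\dagger$ and $\bs R=\bs L\bs T\bs T^\dagger\bs L^\dagger$, so the $x_i$ are the eigenvalues of $\bs T\bs T^\dagger$.

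Let $\bs V$ be an independent $N\times N$ Haar unitary matrix. Then $\bs Z\bs V=\bs L(\bs Q\bs V)$ has the law of $\bs Z$, and, given $\bs Z$, the factor $\bs Q\bs V$ has the law of the first $m$ rows of $\bs V$. Therefore $\bs T$ is independent of $\bs L$ and is distributed as the upper left $m\times p$ corner of $\bs V$. Now $Z_{11}=L_{11}T_{11}$, where $L_{11}$ is the norm of the first row of $\bs Z$. By (\ref{eq:gamma}),
\begin{align}
\label{eq:radial}
\E_0\big[|Z_{11}|^{2k}\,\big|\,\bs x\big]=(N)_k\,\E_0\big[|T_{11}|^{2k}\,\big|\,\bs x\big].
\end{align}

To find the last moment, take $\bs u\sim\mathcal{CN}_m(\bs 0,\bs I_m)$ and $\bs v\sim\mathcal{CN}_p(\bs 0,\bs I_p)$, independent of each other and of $\bs Z$. We compute
\begin{align*}
M_k=\E_0\big[|\bs u^\dagger\bs T\bs v|^{2k}\,\big|\,\bs x\big]
\end{align*}
in two ways.

First fix $\bs u$ and $\bs v$. Being a corner of a Haar matrix, $\bs T$ has the same law as $\bs U_1\bs T\bs U_2$ for any fixed unitary $\bs U_1,\bs U_2$, and both matrices give the same $\bs x$. So we may rotate $\bs u$ and $\bs v$ onto the first coordinate axes, which replaces $\bs u^\dagger\bs T\bs v$ by $\|\bs u\|\|\bs v\|T_{11}$. Averaging over $\bs u$ and $\bs v$ with (\ref{eq:gamma}), we get
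\begin{align}
\label{eq:first}
M_k=(m)_k(p)_k\,\E_0\big[|T_{11}|^{2k}\,\big|\,\bs x\big].
\end{align}

Next fix $\bs T$ instead. Given $\bs u$, the scalar $\bs u^\dagger\bs T\bs v$ is a centered complex Gaussian of variance $\bs u^\dagger\bs T\bs T^\dagger\bs u$. Diagonalizing $\bs T\bs T^\dagger$ shows that this variance is distributed as $\sum_i x_i|u_i|^2$. Hence
\begin{align}
\label{eq:second}
M_k=k!\,\E_{\bs u}\Big(\sum_{i=1}^m x_i|u_i|^2\Big)^k=(k!)^2h_k(\bs x),
\end{align}
since the moments $\E|u_i|^{2k_i}=k_i!$ cancel the denominators of the multinomial coefficients.

Equating (\ref{eq:first}) with (\ref{eq:second}) and substituting into (\ref{eq:radial}) and (\ref{eq:phase}), we arrive at
\begin{align}
\label{eq:LR}
\Lambda_\theta(\bs x)=e^{-\theta}\sum_{k=0}^\infty\frac{(N)_k}{(m)_k(p)_k}\,\theta^k h_k(\bs x).
\end{align}

\subsection{The Non-singular Case}
Assume now that $p\geq m$ and $\theta>0$. Put $\alpha=n-m$, $\beta=p-m$, and $\beta_{k,\ell}=\beta+k+\ell$. The two facts we quote are as follows. First, the null law of $\bs x$ is the Jacobi unitary ensemble \cite[Secs.~3.6 and 4.1]{forrester}, whose density on $0<x_1<\cdots<x_m<1$ is
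\begin{align}
\label{eq:null}
f_0(\bs x)&=C\,\Delta^2(\bs x)\prod_{i=1}^m x_i^\beta(1-x_i)^\alpha,\\
C&=\prod_{k=1}^m\frac{(N-k)!}{(p-k)!\,(m-k)!\,(n-k)!}.\nonumber
\end{align}
Second, for continuous functions $a_j$ and $b_j$ on $[0,x]$, Andr\'eief's identity \cite{andreief} states that
\begin{multline}
\label{eq:andreief}
\int_{0<x_1<\cdots<x_m\leq x}\det[a_j(x_i)]\det[b_j(x_i)]\,d\bs x\\
=\det\left[\int_0^x a_i(y)b_j(y)\,dy\right],
\end{multline}
where all three determinants are $m\times m$.

To apply (\ref{eq:andreief}), we write $\Delta(\bs x)\Lambda_\theta(\bs x)$ as a determinant. For $|s|<1$,
\begin{align*}
\Delta(\bs x)\sum_{k=0}^\infty h_k(\bs x)s^k
&=\frac{\Delta(\bs x)}{\prod_i(1-sx_i)}
=\det\left[\frac{x_i^{j-1}}{1-sx_i}\right]\\
&=\det\left[x_i^{j-1}\;\;\;\frac{x_i^{m-1}}{1-sx_i}\right].
\end{align*}
In the last step we subtracted $s$ times column $j+1$ from column $j$, for $j=1,\ldots,m-1$ in turn. Comparing coefficients gives
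\begin{align}
\label{eq:alt}
\Delta(\bs x)h_k(\bs x)=\det\big[x_i^{j-1}\;\;\;x_i^{m-1+k}\big].
\end{align}
Let $\Phi(z)={}_1F_1(\beta_{n,1};\beta_{0,1};z)=\sum_{\ell\geq0}c_\ell z^\ell$. Its coefficients $c_\ell=(N-m+1)_\ell/\big((p-m+1)_\ell\,\ell!\big)$ satisfy
\begin{align}
\label{eq:shift}
c_{m-1+k}=c_{m-1}\frac{(N)_k}{(m)_k(p)_k}.
\end{align}
Therefore (\ref{eq:LR}) and (\ref{eq:alt}) yield
\begin{align}
\label{eq:det}
\Delta(\bs x)\Lambda_\theta(\bs x)=\frac{\theta^{1-m}e^{-\theta}}{c_{m-1}}\det\big[x_i^{j-1}\;\;\;\Phi(\theta x_i)\big].
\end{align}
The terms of $\Phi$ of degree less than $m-1$ contribute nothing here, since each is a multiple of an earlier column.

The density of $\bs x$ is $f_0\Lambda_\theta$. By (\ref{eq:null}) and (\ref{eq:det}), it is a constant multiple of the integrand in (\ref{eq:andreief}) with $a_i(y)=y^{\beta+i-1}(1-y)^\alpha$, $b_j(y)=y^{j-1}$ for $j<m$, and $b_m(y)=\Phi(\theta y)$. Consequently,
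\begin{align}
\label{eq:main}
\Pr\{x_m\leq x\}=\frac{C\theta^{1-m}e^{-\theta}}{c_{m-1}}\det\left[\int_0^x a_ib_j\,dy\right].
\end{align}

It remains to write out the entries and the constant. Expand $(1-y)^\alpha$ and the entire function $\Phi$, and integrate term by term using $1/(q+\ell)=(q)_\ell/\big(q\,(q+1)_\ell\big)$. The $(i,j)$ entry becomes $x^{\beta+i+j-1}\psi_{i,j}(x)$ for $j<m$, and $\alpha!\,x^{\beta+i}\xi_i(\theta,x)$ for $j=m$, where
\begin{align}
\label{eq:psi}
\psi_{i,j}(x)=\frac{{}_2F_1(-\alpha,\beta_{i,j}-1;\beta_{i,j};x)}{\beta_{i,j}-1}
\end{align}
and
\begin{multline}
\label{eq:xi}
\xi_i(\theta,x)=\sum_{k=0}^\alpha\frac{(-x)^k}{k!\,(\alpha-k)!\,\beta_{i,k}}\\
\times{}_2F_2(\beta_{n,1},\beta_{i,k};\beta_{0,1},\beta_{i+1,k};\theta x).
\end{multline}
Taking $x^{\beta+i}$ out of row $i$, $x^{j-1}$ out of column $j<m$, and $\alpha!$ out of the last column produces the factor $\alpha!\,x^{(p-1)m+1}$. Finally, since
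\begin{align*}
c_{m-1}=\frac{\beta!}{(n+\beta)!}\cdot\frac{(N-1)!}{(p-1)!\,(m-1)!},
\end{align*}
the constant $\mathcal K_{m,n}=\alpha!\,C/c_{m-1}$ equals
\begin{align}
\label{eq:K}
\frac{(n+\beta)!}{\beta!}\prod_{k=1}^{m-1}\frac{(p+n-k-1)!}{(n-k)!(m-k-1)!(p-k-1)!}.
\end{align}
Together with (\ref{eq:cdfx}), this proves the main theorem of \cite{source}.

\begin{thm}
\label{thm:cdf}
Let $n,p\geq m\geq1$, and let the non-centrality parameter of $\bs R$ have rank one and trace $\theta>0$. For $t\geq0$ and $x=t/(1+t)$, the largest eigenvalue of $\bs S^{-1}\bs R$ satisfies
\begin{multline*}
F_{\lambda_{\max}}(t;\theta)=\mathcal K_{m,n}\,\theta^{1-m}e^{-\theta}x^{(p-1)m+1}\\
\times\det\big[\psi_{i,j}(x)\;\;\;\xi_i(\theta,x)\big]_{\substack{i=1,\ldots,m\\ j=1,\ldots,m-1}},
\end{multline*}
with $\psi_{i,j}$, $\xi_i$, and $\mathcal K_{m,n}$ as in (\ref{eq:psi}), (\ref{eq:xi}), and (\ref{eq:K}).
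\end{thm}

\begin{rk}
Theorem~\ref{thm:cdf} differs from the statement in the arXiv version of \cite{source} only by a misprinted index. There the numerator of $\psi_{i,j}$ reads ${}_2F_1(-\alpha,p+i-j-1;p+i-j;x)$, which is our numerator with $m-j$ in place of $j$, while the denominator is ours. The two versions agree if $m\leq2$ or $n=m$, but in general the correction is needed. For $m=p=3$ and $n=4$, the printed matrix at $(\theta,x)=(0,1)$ has the rows
\begin{align*}
\Big(\frac1{i(i+2)},\;\frac1{(i+1)^2},\;\frac1{i(i+1)}\Big),\qquad i=1,2,3,
\end{align*}
and determinant $-1/103680$. By continuity, the printed expression is negative for small $\theta$ and large $t$.
\end{rk}

\subsection{The Singular Case}
Let $p<m\leq n$, and compare the parameters $(m,p,n)$ with $(p,m,n+p-m)$. The second triple is non-singular and has the same $N$. When $\theta=0$, the two matrices $\bs T$ of Section~\ref{sec:LR} are distributed as the $m\times p$ and $p\times m$ corners of a Haar matrix $\bs V$. Since $\bs V^\dagger$ is also Haar distributed, the $p$ non-zero $x_i$ have the same null law in both problems. Their likelihood ratios agree too, because (\ref{eq:LR}) is symmetric in $m$ and $p$ and zero arguments do not affect $h_k$. Their laws therefore agree for every $\theta$, which proves \cite[Corollary~1]{source}.

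\begin{cor}
\label{cor:singular}
For $p<m\leq n$, Theorem~\ref{thm:cdf} holds with $(p,m,n+p-m)$ substituted for $(m,p,n)$ on the right-hand side.
\end{cor}

\section{ROC of the Largest Eigenvalue Test}
Theorem~\ref{thm:cdf} and Corollary~\ref{cor:singular} give $P_D$ in (\ref{eq:PFPD}). For $P_F$, applying (\ref{eq:andreief}) to $f_0$ itself gives
\begin{align*}
F_{\lambda_{\max}}(t;0)=C\,x^{mp}\det[\psi_{i,j}(x)]_{i,j=1}^m
\end{align*}
when $p\geq m$. The substitution in Corollary~\ref{cor:singular} covers $p<m$.

For $n=m$, the ROC is expressed in \cite[Eq.~(20)]{source} by an $m\times m$ determinant with a column of ${}_2F_2$ functions. Formula (\ref{eq:LR}) lets us evaluate it by scaling. The substitution in Corollary~\ref{cor:singular} preserves both the condition $n=m$ and the product $mp$, so we may assume $p\geq m$. As $\alpha=0$, the density $f_0$ is homogeneous of degree $mp-m$, while $h_k$ is homogeneous of degree $k$. Rescaling $[0,x]$ to $[0,1]$ thus gives
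\begin{align*}
\E_0\big[h_k(\bs x)\mathbf 1_{\{x_m\leq x\}}\big]=x^{mp+k}\,\E_0[h_k(\bs x)].
\end{align*}
Summing with the coefficients of (\ref{eq:LR}), we obtain
\begin{align*}
\Pr\{x_m\leq x\}=x^{mp}e^{-\theta(1-x)}\,\E_0[\Lambda_{\theta x}(\bs x)].
\end{align*}
The last expectation is $1$, because $\Lambda_{\theta x}$ is a likelihood ratio. In particular $1-P_F=x^{mp}$, and eliminating $x$ gives the following result.

\begin{cor}
\label{cor:roc}
For $n=m$ and every $p\geq1$,
\begin{align*}
F_{\lambda_{\max}}(t;\theta)=\Big(\frac t{1+t}\Big)^{mp}e^{-\theta/(1+t)},
\end{align*}
and the ROC is
\begin{align*}
P_D=1-(1-P_F)\exp\Big\{-\theta\Big[1-(1-P_F)^{\frac1{mp}}\Big]\Big\}.
\end{align*}
\end{cor}

\begin{rk}
We recall an extended version of \cite{source}, based on orthogonal polynomials, that also treats the case $n=m$. We could not consult it, and we claim no priority for Corollary~\ref{cor:roc}.
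\end{rk}

\section{Conclusion}
We have derived the exact c.d.f. of the leading eigenvalue of a complex $F$-matrix with rank-one non-centrality from the central eigenvalue density and scalar Gaussian moments. The two evaluations (\ref{eq:first}) and (\ref{eq:second}) of one moment replace James's non-central density and the zonal polynomial theory behind it. The column operation leading to (\ref{eq:alt}) replaces Khatri's formula and the confluent limit. The singular case needs no density of its own, since the likelihood ratio is symmetric in the dimension and the number of observations.

\end{document}
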